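# The Limit of Entropic Polynomial Decision Rules for Two Stage Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Xu proposed to solve two stage stochastic mathematical programs with equilibrium constraints by combining a relaxation, a polynomial decision rule of degree $k$, and sampled entropic risk constraints with parameter $\gamma$. We determine the limit of this scheme as $k$ and $\gamma$ grow. We assume continuous data, compact decision sets (convex at the second stage), a density on a $d$-dimensional cube that is bounded above and away from zero, and a sample size $N\gg k^d\ln k$. If $\ln k/\gamma\to\lambda$, then for all but countably many tolerances $\tau$ the optimal values converge almost surely. The limit is an optimization over piecewise continuous policies in which a discontinuity of codimension $j$ may be crossed with constraint residual at most $\tau+j\lambda$. Each feasible problem therefore has a finite threshold $\lambda^*$, and the scheme recovers its value as $\tau\downarrow0$ exactly when $\lambda\ge\lambda^*$. For linear complementarity constraints with an $R_0$-matrix, the threshold vanishes for all data if and only if the matrix is $P_0$. In general its vanishing is undecidable, even for $d=2$. Finally, a choice among $d+1$ polynomial rules is always consistent, whereas $d$ rules can fail. For Lipschitz data, $d+1$ rules attain tolerance $O(\ln k/k)$, which is optimal in the worst case.

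**Key words.** Entropic risk measure, two stage SMPEC, polynomial decision rule, topological obstruction, finite adaptability.

**AMS subject classifications.** 90C15, 90C33, 41A10.

## 1. Introduction

Consider a two stage stochastic mathematical program with equilibrium constraints,

$$
\text{(SMPEC)}\qquad
\begin{array}{ll}
\min\limits_{x\in X,\ y(\cdot)} & \mathbb E[f(x,y(\xi),\xi)]\\
\text{s.t.} & 0\le G(x,y(\xi),\xi)\perp H(x,y(\xi),\xi)\ge0,\quad\forall\xi\in\Xi,
\end{array}\tag{1.1}
$$

where $y:\Xi\to Y$ is measurable. Its optimal value is denoted by $v^*$. The following assumptions hold throughout.

- $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are nonempty and compact, and $Y$ is convex.
- $f$ and the vector functions $G,H$ are continuous.
- $\Xi=[-1,1]^d$, and the law $P$ of $\xi$ has a density $\rho$ with $0<\rho_-\le\rho\le\rho_+<\infty$.

List the functions $-G_i$, $-H_i$, $G_iH_i$ as $c_1,\dots,c_l$, and call $r:=\max_i c_i$ the *residual*. The constraint in (1.1) is $r\le0$. An ordinary inequality is included by taking $H_i=0$.

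Liu and Xu [15] reduce (1.1) to a program whose number of variables and constraints does not depend on the sample size. Let $\mathcal P_k$ be the set of polynomial maps $p$ of total degree at most $k$ with $p(\Xi)\subset Y$. Let $P_k$ be either $P$ or the empirical measure of $N_k$ independent samples. We study their scheme in the form

$$
\text{(EA-PDR)}\qquad
\begin{array}{ll}
\min\limits_{x\in X,\ p\in\mathcal P_k} & \mathbb E_{P_k}[f(x,p(\xi),\xi)]\\
\text{s.t.} & \dfrac1{\gamma_k}\ln\mathbb E_{P_k}\big[e^{\gamma_kc_i(x,p(\xi),\xi)}\big]\le\tau,\quad i=1,\dots,l,
\end{array}\tag{1.2}
$$

with optimal value $v_k(\tau)$. The choice $\gamma_k=\infty$ means that $c_i\le\tau$ on the support of $P_k$.

The formulation in [15] has scalar $y$ and $\xi$, and differs from (1.2) in two further details. First, it relaxes only the products $G_iH_i$. Sections 2 and 3 apply to arbitrary continuous $c_i$, so the bounds of Theorem 3.1 cover this variant after a shift of the products. Second, it leaves the coefficients of $p$ free. Remark 3.1 gives conditions under which this makes no difference.

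The convergence theorem for this scheme in [15] keeps the degree and the entropic parameter fixed. It does not say whether the scheme approximates (1.1). The difficulty is that an optimal equilibrium may jump between branches as $\xi$ varies. A polynomial can follow a jump only by violating the constraints on a thin set. A large degree makes that set thinner, while a large $\gamma$ makes it more expensive. We resolve this competition without assuming monotonicity, uniqueness of equilibria or a constraint qualification. The contributions are as follows.

- **The limit of the scheme.**
$$\text{EA-PDR (1.2)}\xrightarrow{\ \ln k/\gamma_k\to\lambda\ }\text{BP (2.1)}\xrightarrow[\text{iff }\lambda\ge\lambda^*]{\ \tau\downarrow0\ }\text{SMPEC (1.1)}.$$
Theorem 3.1 identifies the limit for every $\lambda\in[0,\infty]$ and all but countably many $\tau$, provided $\gamma_k\to\infty$ and $N_k/(k^d\ln k)\to\infty$. The order of this sample size is sharp. Theorem 3.2 shows that, apart from at most $d+1$ tolerances, the least violation probability of a rule is either eventually zero or of exact order $k^{-j}$ for an integer $0\le j\le d$.
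- **Linear complementarity constraints.** Among $R_0$-matrices, the threshold $\lambda^*$ is always zero precisely for the $P_0$-matrices (Theorem 4.1). For general linear data no algorithm decides whether $\lambda^*=0$ (Theorem 4.2).
- **A remedy.** Choosing among $d+1$ rules after $\xi$ is observed gives consistency for every feasible problem. Neither the number $d+1$ nor the worst case rate $\ln k/k$ for Lipschitz data can be improved (Theorem 5.1).

All results concern global optimal values. We make no claim about the cost of computing them.

Convergence of polynomial rules in the degree is known for linear problems under suitable assumptions; see Bampou and Kuhn [1]. Sample average methods for (1.1) [19] avoid decision rules by using one second stage vector per sample. Finite adaptability [3, 20] allows a choice among several policies, and converges under a continuity assumption as their number tends to infinity [12]. Bounds of the form $d+1$ are known for robust problems with objective uncertainty [10, 13]. They rest on convexity in $\xi$, which is absent here. Topological obstructions to continuous approximation have been studied for autoencoders [2], where the exceptional set can be made arbitrarily small [14].

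Restricting a map to a randomly placed skeleton, as we do in Lemma 2.3, follows an averaging idea of Federer and Fleming [7]. It is central to the theory of Sobolev maps between manifolds [4, 11]. The threshold $\lambda^*$ is analogous to Hajek's critical constant for simulated annealing [9].

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm on $\mathbb R^d$, and $\Xi_b:=[-1+b,1-b]^d$. When $x$ is understood, $f_p(\xi):=f(x,p(\xi),\xi)$, and likewise for $r_p$. The number $\omega(t)$ is the largest change in $f$ or $r$ when $x$ is fixed and each of $y,\xi$ moves by at most $t$. Thus $\omega(t)\to0$ as $t\to0$. We use the conventions $\inf\emptyset=+\infty$ and $0\cdot\infty=0$.

## 2. Bridged policies

The limit problem must record how a policy passes from one side of a jump to the other. We therefore cut $\Xi$ along a grid and insert room for these passages.

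Fix an integer $D\ge1$ and divide $[-1,1]$ into equal closed intervals $I_0,\dots,I_{D-1}$. Their $D-1$ common endpoints are called *walls*, and products of $d$ such intervals are called *cells*. Let $\pi:[0,2D-1]\to[-1,1]$ be the continuous nondecreasing map that takes $[2a,2a+1]$ affinely onto $I_a$. It is constant on each intervening interval $(2a-1,2a)$, which we call a *bridge*. Apply $\pi$ coordinatewise to $B_D:=[0,2D-1]^d$. For $s\in B_D$, let $\nu(s)$ be the number of coordinates of $s$ that lie in bridges.

**Definition 2.1.** A *bridged policy* is a continuous map $u:B_D\to Y$, for some $D$. Off the walls it defines the piecewise continuous policy $y_u:=u\circ\pi^{-1}$. Its cost and its residual of order $j$ are

$$
F(x,u):=\mathbb E[f(x,y_u(\xi),\xi)],\qquad R_j(x,u):=\max_{\nu(s)\le j}r(x,u(s),\pi(s)).
$$

So $R_0$ is the residual of the policy itself. The number $R_1$ also accounts for the paths joining the two sides of each jump, $R_2$ for the squares filling in these paths where two walls cross, and so on. The limit problem is

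$$
\text{(BP)}\qquad
\begin{array}{ll}
\inf\limits_{x\in X,\ u} & F(x,u)\\
\text{s.t.} & R_j(x,u)\le\tau+j\lambda,\quad j=0,\dots,d.
\end{array}\tag{2.1}
$$

Its value is denoted by $V(\tau,\lambda)$, and by $V(x;\tau,\lambda)$ when $x$ is fixed. Both are nonincreasing in $\tau$ and in $\lambda$.

### 2.1. Polynomials and samples

We use two classical facts [6].

**(B)** For each $b>0$ there is $C_b$ such that every $p\in\mathcal P_k$ is $C_bk$-Lipschitz on $\Xi_b$. This is Bernstein's inequality $|q'(t)|\le k(1-t^2)^{-1/2}\max_{[-1,1]}|q|$, applied along coordinate lines.

**(J)** Every $L$-Lipschitz map $g:\Xi\to Y$ is within uniform distance $C_dL/k$ of some $p\in\mathcal P_k$. This is Jackson's theorem. The approximant is obtained by convolving $g(\cos\theta_1,\dots,\cos\theta_d)$ with a nonnegative kernel, so its values lie in the convex set $Y$.

Call a sequence $(P_k)$ of probability measures on $\Xi$ *regular* if it has the following properties.

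**(R1)** For each $\alpha>0$ and all large $k$, every half-open axis-parallel cube $Q$ of side $\alpha/k$ satisfies $P_k(Q)\le2\rho_+\operatorname{vol}Q$. If $Q\subset\Xi$, it also satisfies $P_k(Q)\ge\frac12\rho_-\operatorname{vol}Q$.

**(R2)** $\sup_{x\in X,\,p\in\mathcal P_k}|\mathbb E_{P_k}f_p-\mathbb Ef_p|\to0$.

The constant sequence $P_k=P$ is regular.

**Lemma 2.1. (Regularity of samples)** *If $N_k/(k^d\ln k)\to\infty$, then the empirical measures are regular with probability one.*

*Proof.* Choose integers $D_k\le k^2$ with $D_k/k\to\infty$ and $a_k:=N_k/(D_k^d\ln k)\to\infty$. Partition $\Xi$ into $D_k^d$ equal cubes. For each such cube $Q$ and large $k$, Chernoff's bound gives

$$
\operatorname{Prob}\big\{|P_k(Q)/P(Q)-1|>a_k^{-1/4}\big\}\le2\exp\big(-\tfrac13\rho_-a_k^{1/2}\ln k\big).
$$

The right side remains summable after multiplication by $k^{2d}$. By the Borel–Cantelli lemma, $\max_Q|P_k(Q)/P(Q)-1|\to0$ almost surely.

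Since $D_k/k\to\infty$, (R1) follows by approximating a cube of side $\alpha/k$ from inside and outside by cubes of the partition. By (B), the oscillation of $f_p$ on the partition cubes contained in $\Xi_b$ tends to zero, uniformly in $x$ and $p$. The other cubes have total mass $O(b)+o(1)$ under both measures. Letting $k\to\infty$ and then $b\to0$ gives (R2). ∎

### 2.2. Passing between the two kinds of policies

In this subsection $(P_k)$ is a fixed regular sequence.

**Lemma 2.2. (From a bridged policy to polynomials)** *Fix $x$, a bridged policy $u$ and $\eta>0$, and write $R_j=R_j(x,u)$. There are a constant $C$ and rules $p_k\in\mathcal P_k$ such that, for all large $k$,*

$$
\mathbb E_{P_k}f_{p_k}\le F(x,u)+\eta,\qquad\max_\Xi r_{p_k}\le R_d+\eta,
$$
$$
P_k\{r_{p_k}>R_{j-1}+\eta\}\le Ck^{-j},\qquad j=1,\dots,d.
$$

*Proof.* Choose $\theta>0$ with $\omega(\theta)\le\eta/2$. Piecewise linear interpolation gives a Lipschitz map $\tilde u:B_D\to Y$ within $\theta/2$ of $u$.

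For $0<\delta<1/D$, let $\sigma:[-1,1]\to[0,2D-1]$ agree with $\pi^{-1}$ at distance at least $\delta$ from the walls, and let it be affine on $[w-\delta,w+\delta]$ for each wall $w$. Apply it coordinatewise. Then $\sigma$ is $\delta^{-1}$-Lipschitz and $|\pi(\sigma(\xi))-\xi|\le2\delta$.

Put $\delta=A/k$, where $A$ is so large that $C_d\operatorname{Lip}(\tilde u)/A\le\theta/2$. Applying (J) to $\tilde u\circ\sigma$ gives $p_k\in\mathcal P_k$ within $\theta$ of $u\circ\sigma$. Once $2\delta\le\theta$, we have

$$
r_{p_k}(\xi)\le R_{\nu(\sigma(\xi))}+\eta/2\qquad\forall\xi\in\Xi .
$$

If $\nu(\sigma(\xi))\ge j$, then $j$ coordinates of $\xi$ are within $A/k$ of walls. Such points are covered by $O(k^{d-j})$ cubes of side $1/k$, so their mass is $O(k^{-j})$ by (R1). Finally, $u\circ\sigma=y_u$ outside a set of volume $O(1/k)$. Together with (R2), this gives the cost estimate. ∎

The converse is the main step. It produces a single bridged policy that respects the cost and all $d+1$ residual levels at once.

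**Lemma 2.3. (From a polynomial to a bridged policy)** *For every $\eta>0$ there are $\kappa>0$ and $k_0$ with the following property. Let $k\ge k_0$, $x\in X$, $p\in\mathcal P_k$ and $z_0,\dots,z_d\in\mathbb R\cup\{+\infty\}$ satisfy*

$$
P_k\{r_p>z_j\}\le\kappa k^{-j},\qquad j=0,\dots,d.\tag{2.2}
$$

*Then some bridged policy $u$ satisfies $F(x,u)\le\mathbb E_{P_k}f_p+\eta$ and $R_j(x,u)\le z_j+\eta$ for all $j$.*

*Proof.* After adding a constant, assume $0\le f\le\bar f$. Choose $0<\epsilon\le\min(1/2,\eta/2)$ so that

$$
(1-\epsilon)^{-d-1}(t+\bar f\epsilon)+\epsilon\le t+\eta/2\qquad\forall t\in[0,\bar f].\tag{2.3}
$$

Choose $D$ with $\omega(2/D)\le\epsilon$ and $\|\rho-\rho_D\|_{L^1}\le\epsilon$, where $\rho_D$ is the cellwise average of $\rho$. Put $b=\epsilon/D$.

*Step 1. A random policy.* Let $I_a'$ be the concentric subinterval of $I_a$ of relative length $1-\epsilon$. For each axis $i$ and each $a$, draw a *node* $t_{i,a}$ uniformly from $I'_a$, all independently. Define $\psi:B_D\to\Xi_b$ coordinatewise: its $i$th coordinate equals $t_{i,a}$ on $[2a,2a+1]$ and is affine across the bridges. Set $u=p\circ\psi$. Then

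$$
|\psi(s)-\pi(s)|\le2/D .\tag{2.4}
$$

Moreover, if $\nu(s)\le j$, at least $d-j$ coordinates of $\psi(s)$ are nodes.

*Step 2. The cost.* In the interior of a cell $Q$, the policy $y_u$ equals $p(t_Q)$. Here $t_Q$ is uniform on a subcube of $Q$ of relative volume $(1-\epsilon)^d$. Hence $F(x,u)\le Z+\epsilon$, where $Z:=\sum_QP(Q)f_p(t_Q)\ge0$. The mean of $Z$ is at most

$$
(1-\epsilon)^{-d}\int_\Xi f_p\,\rho_D\,d\xi\le(1-\epsilon)^{-d}(\mathbb Ef_p+\bar f\epsilon).
$$

By Markov's inequality and (2.3), $F(x,u)\le\mathbb Ef_p+\eta/2$ with probability at least $\epsilon$. By (R2), this event implies the required cost bound for large $k$.

*Step 3. The residuals.* By (B) on $\Xi_{b/2}$, there is $\alpha\in(0,b/2)$, independent of $k,x,p$, such that

$$
|r_p(\xi)-r_p(\xi')|\le\epsilon\quad\text{whenever }\xi\in\Xi_b,\ |\xi-\xi'|\le h:=\alpha/k .
$$

Tile $\mathbb R^d$ by half-open cubes of side $h$. Call a tile *$j$-bad* if it contains a point of $\Xi_b$ at which $r_p>z_j+\epsilon$. Such a tile lies in $\Xi$, and $r_p>z_j$ throughout it. By (R1) and (2.2), for large $k$ there are at most $2\kappa k^{-j}/(\rho_-h^d)$ such tiles.

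The densities of the nodes on one axis have disjoint supports and are bounded by $D$. So a given interval of length $h$ contains one of these nodes with probability at most $Dh$. By independence of the axes, $\psi(\{\nu\le j\})$ meets a given tile with probability at most $\binom dj(Dh)^{d-j}$. The probability that it meets a $j$-bad tile for some $j$ is therefore at most

$$
\sum_{j=0}^d\binom dj(Dh)^{d-j}\frac{2\kappa k^{-j}}{\rho_-h^d}=\frac{2\kappa}{\rho_-}\Big(D+\frac1\alpha\Big)^d .
$$

Choose $\kappa$ to make this smaller than $\epsilon$. Then some choice of nodes satisfies the cost bound and has no such meeting. For that choice and $\nu(s)\le j$, (2.4) gives

$$
r(x,u(s),\pi(s))\le r_p(\psi(s))+\epsilon\le z_j+2\epsilon\le z_j+\eta .\qquad∎
$$

## 3. Convergence analysis

### 3.1. The limit of the scheme

We write $V(\tau+,\lambda)$ and $V(\tau-,\lambda)$ for the right and left limits in $\tau$. By monotonicity they agree for all but countably many $\tau$.

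**Theorem 3.1. (Limit of EA-PDR (1.2))** *Assume: (a) $\gamma_k\to\infty$ and $\ln k/\gamma_k\to\lambda\in[0,\infty]$; (b) either $P_k=P$ or $N_k/(k^d\ln k)\to\infty$. Then the following assertions hold with probability one, for all $\tau\in\mathbb R$.*

*(i)*
$$
V(\tau+,\lambda)\le\liminf_{k\to\infty}v_k(\tau)\le\limsup_{k\to\infty}v_k(\tau)\le V(\tau-,\lambda).
$$
*In particular, $v_k(\tau)\to V(\tau,\lambda)$ for all but countably many $\tau$.*

*(ii) If $V(\cdot,\lambda)$ is finite and continuous at $\tau$, every cluster point $\bar x$ of optimal first stage decisions of (1.2) satisfies $V(\bar x;\tau+,\lambda)=V(\tau,\lambda)$.*

*Proof.* By Lemma 2.1 we may assume that $(P_k)$ is regular.

*Step 1. The upper bound.* Let $\tau'<\tau$, and let $(x,u)$ be feasible for (2.1) with tolerance $\tau'$. Take $0<\eta<\tau-\tau'$ and the rules $p_k$ of Lemma 2.2.

If $\lambda=0$, then $r_{p_k}\le\tau'+\eta$ everywhere, so $(x,p_k)$ is feasible. If $\lambda>0$, then $\gamma_k$ is eventually finite. Split $\Xi$ according to the least $j$ for which $r_{p_k}\le R_j+\eta$. This gives

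$$
\mathbb E_{P_k}e^{\gamma_kr_{p_k}}\le e^{\gamma_k\eta}\Big(e^{\gamma_kR_0}+C\sum_{j=1}^dk^{-j}e^{\gamma_kR_j}\Big).
$$

Consequently

$$
\limsup_{k\to\infty}\frac1{\gamma_k}\ln\mathbb E_{P_k}e^{\gamma_kr_{p_k}}\le\eta+\max_j(R_j-j\lambda)\le\eta+\tau'<\tau .
$$

Since $c_i\le r$, the pair $(x,p_k)$ is again feasible for large $k$. Thus $\limsup v_k(\tau)\le F(x,u)+\eta$. Let $\eta\downarrow0$, take the infimum over $(x,u)$, and let $\tau'\uparrow\tau$.

*Step 2. The lower bound.* Fix $\eta>0$ and put $z_j=\tau+j\lambda+\eta$. Let $(x,p)$ be feasible for (1.2). If $z_j$ or $\gamma_k$ is infinite, then $P_k\{r_p>z_j\}=0$. Otherwise, Markov's inequality for each of the $l$ constraints yields

$$
k^jP_k\{r_p>z_j\}\le l\exp\Big(\gamma_k\Big[\frac{j\ln k}{\gamma_k}-j\lambda-\eta\Big]\Big),
$$

which tends to zero. So (2.2) holds for large $k$, uniformly over feasible pairs. Lemma 2.3 gives

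$$
V(x;\tau+2\eta,\lambda)\le\mathbb E_{P_k}f_p+\eta .\tag{3.1}
$$

Hence $V(\tau+2\eta,\lambda)\le v_k(\tau)+\eta$ for large $k$. Letting $\eta\downarrow0$ completes part (i).

*Step 3. Part (ii).* Apply (3.1) to optimal pairs along a subsequence with $x_k\to\bar x$. Uniform continuity in $x$ gives $V(\bar x;\tau+3\eta,\lambda)\le V(\tau,\lambda)+2\eta$. Therefore

$$
V(\bar x;\tau+,\lambda)\le V(\tau,\lambda)=V(\tau+,\lambda)\le V(\bar x;\tau+,\lambda).\qquad∎
$$

The sample size in (b) does not depend on $\gamma_k$. Also, the proof of part (i) uses polynomials only through (B) and (J). It applies equally to other families with these properties, such as all $k$-Lipschitz maps into $Y$.

To compare the limit with (1.1), define

$$
\varphi_\tau(x,\xi):=\min\{f(x,y,\xi):y\in Y,\ r(x,y,\xi)\le\tau\},\qquad v(\tau):=\min_{x\in X}\mathbb E\varphi_\tau(x,\xi).
$$

By compactness, $\varphi$ is bounded below and lower semicontinuous in $(\tau,x,\xi)$. Fatou's lemma then shows that the minimum over $x$ is attained and that $v(\tau)\uparrow v(0)$ as $\tau\downarrow0$. If $\mathbb E\varphi_0(x,\xi)<\infty$, an equilibrium exists for a dense set of $\xi$, and hence for every $\xi$. Measurable selection now gives $v(0)=v^*$.

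**Corollary 3.1. (Threshold for consistency)** *Suppose that (1.1) is feasible. There is a number $0\le\lambda^*\le\max(0,\max r)$, depending only on the problem, such that under (a) and (b), with probability one,*

$$
\lim_{\tau\downarrow0}\liminf_{k\to\infty}v_k(\tau)=\lim_{\tau\downarrow0}\limsup_{k\to\infty}v_k(\tau)=V(0+,\lambda)\ 
\begin{cases}=v^*,&\lambda\ge\lambda^*,\\ >v^*,&\lambda<\lambda^*.\end{cases}
$$

*Proof.* The first two equalities follow from Theorem 3.1. A feasible $u$ in (2.1) has $R_0\le\tau$, so $V(\tau,\lambda)\ge v(\tau)$. Hence $V(0+,\lambda)\ge v^*$.

Let $x^*$ be optimal for (1.1). In each cell $Q$, choose a minimizer $\xi_Q$ of $\varphi_0(x^*,\cdot)$ and an optimal equilibrium $y_Q$ at $\xi_Q$. Let $u$ equal $y_Q$ on the component of $\{\nu=0\}$ corresponding to $Q$, and interpolate multi-affinely across the bridges. Then

$$
R_0\le\omega(2/D),\qquad R_j\le\max r,\qquad F(x^*,u)\le v^*+\omega(2/D).
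$$

Letting $D\to\infty$ shows that $V(0+,\lambda)=v^*$ for $\lambda\ge\max(0,\max r)$.

Let $\lambda^*$ be the infimum of all $\lambda\ge0$ with $V(0+,\lambda)=v^*$. For $\eta>0$,

$$
V((d+1)\eta,\lambda^*)\le V(\eta,\lambda^*+\eta)\le v^*,
$$

so the infimum is attained. Monotonicity in $\lambda$ finishes the proof. ∎

Thus a schedule with $\gamma_k\to\infty$ and $\gamma_k=o(\ln k)$ is consistent for every feasible problem. When $\lambda^*>0$, consistency requires a degree exponential in $\gamma$. Since $v_k$ is nonincreasing, no sequence of tolerances tending to zero can repair a schedule with $\lambda<\lambda^*$.

**Remark 3.1. (Free coefficients)** Suppose that the data are defined for all $y\in\mathbb R^m$ and that $r\to\infty$ as $\|y\|\to\infty$, uniformly in $(x,\xi)$. Assume (a) with $\lambda<\infty$, and either $P_k=P$ or $N_k/(k^{2d}\ln k)\to\infty$. Then, for fixed $\tau$ and a sufficiently large ball $Y$, the condition $p(\Xi)\subset Y$ is almost surely redundant for large $k$.

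Indeed, by the Markov inequality $\max|q'|\le k^2\max|q|$, we have $\|p\|\ge\frac12\max_\Xi\|p\|$ on a cube in $\Xi$ of side $1/(2dk^2)$. The proof of Lemma 2.1, with $k^2$ in place of $k$, shows that this cube has mass at least $ck^{-2d}$. The entropic constraints force $r_p\le\tau+2d\lambda+o(1)$ somewhere in the cube, and this bounds $\max_\Xi\|p\|$.

### 3.2. The probability of violation

The same lemmas describe polynomial rules independently of how they are computed. Fix $x$ and put

$$
\beta_k(\tau):=\inf_{p\in\mathcal P_k}P\{r_p>\tau\},\qquad\tau_j:=\inf_uR_j(x,u),\qquad\tau_{-1}:=-\infty .
$$

Then $\tau_0\le\dots\le\tau_d$.

**Theorem 3.2. (Integer exponents)** *If $\tau_{j-1}<\tau<\tau_j$ for some $0\le j\le d$, there are $c,C>0$ such that*

$$
ck^{-j}\le\beta_k(\tau)\le Ck^{-j}
$$

*for all large $k$. If $\tau>\tau_d$, then for all large $k$ some $p\in\mathcal P_k$ satisfies $r_p\le\tau$ on $\Xi$.*

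*Proof.* Take $P_k=P$. The upper bound is trivial for $j=0$. For $j\ge1$, apply Lemma 2.2 to a policy with $R_{j-1}<\tau$. The last assertion follows likewise from a policy with $R_d<\tau$.

For the lower bound, apply Lemma 2.3 with $\eta<\tau_j-\tau$, $z_j=\tau$ and all other $z_i=+\infty$. If $\beta_k(\tau)<\kappa k^{-j}$ for some $k\ge k_0$, we obtain a policy with $R_j<\tau_j$, which is impossible. ∎

Every exponent $1,\dots,d$ occurs for a feasible SMPEC; see Example 6.2.

## 4. Linear complementarity constraints

We first consider the constraint

$$
0\le y\perp My+q(x,\xi)\ge0,\tag{4.1}
$$

with $q$ continuous. A matrix $M$ is $R_0$ if $0\le y\perp My\ge0$ implies $y=0$. It is $P_0$ if all its principal minors are nonnegative. For an $R_0$-matrix, the solutions of (4.1) are bounded uniformly in $(x,\xi)$. In the next theorem, $Y$ is any compact convex set containing all these solutions in its interior.

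**Theorem 4.1. (Matrices with zero threshold)** *Let $M$ be an $R_0$-matrix.*

*(i) If $M$ is $P_0$, then (1.1) with constraint (4.1) is feasible and has $\lambda^*=0$, for all $d$, $q$ and $f$.*

*(ii) If $M$ is not $P_0$, there is a feasible problem with $d=1$, constant $q$ and bilinear $f$ for which $\lambda^*>0$.*

*Proof.* Part (i). We use a proximal regularization. For $\epsilon>0$, the matrix $M+\epsilon I$ has positive principal minors. Its complementarity problem therefore has a unique solution, which depends continuously on the constant vector [5]. Given $x$ and a continuous $z:\Xi\to Y$, define $y_\epsilon(\xi)$ by

$$
0\le y_\epsilon\perp My_\epsilon+q(x,\xi)+\epsilon(y_\epsilon-z(\xi))\ge0 .
$$

These continuous maps are uniformly bounded as $\epsilon\to0$. Otherwise a normalized limit would contradict the $R_0$ property. Any limit of $y_\epsilon(\xi_\epsilon)$ with $\xi_\epsilon\to\xi$ solves (4.1) at $\xi$. So (1.1) is feasible. Moreover, for any $\tau>0$ and small $\epsilon$, the map $y_\epsilon$ takes values in $Y$ and has residual at most $\tau$.

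Let $(x,y^*)$ be optimal and let $\delta>0$. By the theorems of Lusin and Tietze, followed by projection onto $Y$, we may choose $z$ equal to $y^*$ outside a set of probability at most $\delta$. Wherever $z=y^*$, uniqueness gives $y_\epsilon=y^*$. Regarding $y_\epsilon$ as a bridged policy with $D=1$, we obtain $V(\tau,0)\le v^*+2\delta\max|f|$. Hence $\lambda^*=0$.

Part (ii). Let $\Phi(z)=Mz_+-(-z)_+$. Solutions of (4.1) correspond bijectively to solutions of $\Phi(z)=-q$, through $y=z_+$. On the orthant with positive coordinates $\alpha$, the map $\Phi$ is linear with determinant $\det M_{\alpha\alpha}$. The $R_0$ property makes $\Phi$ proper. Thus, for $q$ outside a finite union of hyperplanes, there are finitely many solutions, and their determinant signs sum to the Brouwer degree of $\Phi$.

Some such $q$ has a solution of sign $+1$, from $\alpha=\emptyset$. Since $M$ is not $P_0$, some such $q$ has a solution of sign $-1$. These two problems cannot both have a unique solution. So some $q$ has a finite solution set $S$ with at least two points.

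Take $P$ uniform and $f=\xi\langle a,y\rangle$, where $\langle a,\cdot\rangle$ is not constant on $S$. Then $v^*<0$. Surround the points of $S$ by disjoint closed balls, and choose $s_0>0$ so that these balls cover $\{y\in Y:r\le s_0\}$.

If $\tau+\lambda\le s_0$, the connected image of a feasible bridged policy lies in one ball, with center $\bar y$ say. As $\tau\downarrow0$, the condition $R_0\le\tau$ forces $y_u$ uniformly close to $\bar y$. The constant policy $\bar y$ has cost zero. Hence $V(0+,\lambda)=0>v^*$ for $\lambda<s_0$. ∎

For individual problems no effective criterion exists. Let $d=2$, let $P$ be uniform, let $f=0$, and let $Y$ be the unit simplex of $\mathbb R^m$. Put $(\zeta_1,\dots,\zeta_4)=(\xi_1,\xi_2,-\xi_1,-\xi_2)$. Given a symmetric 0–1 matrix $M$ and index sets $S_1,\dots,S_4$, consider

$$
0\le y\perp My\ge0,\qquad\sum_{a\in S_i}y_a\ge\zeta_i,\quad i=1,\dots,4 .\tag{4.2}
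$$

Set $\bar\tau=1/(4m^2)$.

**Theorem 4.2. (Undecidability)** *There is a computable sequence of feasible problems (4.2), each satisfying one of the following alternatives:*

*(A) $\lambda^*=0$, and for every $\tau>0$ some polynomial rule has residual at most $\tau$ on $\Xi$;*

*(B) $\lambda^*\ge\bar\tau/2$, and $\beta_k(\tau)$ has exact order $k^{-2}$ for every $0<\tau<\bar\tau$.*

*No algorithm decides which alternative holds.*

*Proof.* *Step 1. The instances.* By the Novikov–Boone theorem, some finitely presented group has an unsolvable word problem [17, Chapter 12]. Fix a finite simplicial complex with this fundamental group. A word determines a simplicial map into it from a cycle $\mathcal C$ with at least four edges. Divide $\mathcal C$ into four consecutive arcs, form the simplicial mapping cylinder, and let $\mathcal K$ be its barycentric subdivision. Then $\mathcal C$ is null-homotopic in $\mathcal K$ if and only if the word is trivial.

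Let $1,\dots,m$ be the vertices of $\mathcal K$, and let $S_i$ consist of those on the $i$th arc. Put $M_{ab}=1$ exactly when $a,b$ are distinct and nonadjacent. In a barycentric subdivision, pairwise adjacent vertices span a simplex. Also, a simplex whose vertices lie in a subdivided subcomplex belongs to that subcomplex. Therefore $\mathcal K$ is realized as $\{y\in Y:y\perp My\}$, and its points supported in $S_i$ form the $i$th arc.

*Step 2. A bridged policy.* Map $\partial\Xi$ homeomorphically onto $\mathcal C$, taking the side $\{\zeta_i=1\}$ to the $i$th arc. Extend this to a continuous map $\Gamma:\Xi\to Y$. With $D=2$, let $w(s)$ be the projection of $(2s_1-3,2s_2-3)$ onto $\Xi$, and set $u=\Gamma\circ w$.

If $\zeta_i(\pi(s))>0$, then $w(s)$ lies on the $i$th side. So the four linear inequalities hold everywhere. If $\nu(s)\le1$, then $w(s)\in\partial\Xi$, so complementarity holds as well. Hence $R_1=0$. The problem is therefore feasible, and $\tau_1=0$ because $r\ge0$.

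If the word is trivial, $\Gamma$ can be chosen with values in $\mathcal K$. Then $R_2=0$, and (A) follows from Corollary 3.1 and Theorem 3.2.

*Step 3. The converse.* Suppose that some bridged policy has $R_2\le\bar\tau$, and put $\theta=1/(2m)$. The vector with entries $(u_a-\theta)_+$ has sum at least $1/2$. Normalize it to obtain a continuous map $\bar u:B_D\to Y$.

If $M_{ab}=1$, then $u_au_b\le\theta^2$, so $\bar u_a\bar u_b=0$. Thus $\bar u$ takes values in $\mathcal K$. On the $i$th side of $B_D$ we have $\sum_{a\notin S_i}u_a\le\theta^2\le\theta$, so $\bar u$ maps that side into the $i$th arc. Its boundary loop is therefore homotopic to $\mathcal C$, and the word is trivial.

For a nontrivial word we conclude that $\tau_2\ge\bar\tau$, and that $V(\tau,\lambda)=\infty$ whenever $\tau+2\lambda\le\bar\tau$. With Theorem 3.2 this gives (B). ∎

For a fixed $k$, the existence of a rule with residual at most $\bar\tau/2$ on $\Xi$ is decidable by Tarski's theorem. So the least degree needed in case (A) is not bounded by any computable function of $m$. Franek and Krčál [8] earlier used a different extension problem to prove that robust solvability of systems of equations is undecidable.

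## 5. Several decision rules

We now combine polynomial rules with finite adaptability, as was done for affine rules in [20]. For $K$ rules, define

$$
w_{k,K}(\tau):=\inf_{x\in X,\ p_1,\dots,p_K\in\mathcal P_k}\mathbb E\big[\min\{f_{p_i}(\xi):r_{p_i}(\xi)\le\tau\}\big].
$$

The expectation is finite exactly when the closed sets $\{r_{p_i}\le\tau\}$ cover $\Xi$. In that case we call the rules *$\tau$-feasible*.

**Theorem 5.1. ($d+1$ rules are necessary and sufficient)**

*(i) There is a constant $C$, depending only on $d$ and the diameter of $Y$, such that every feasible problem (1.1) satisfies, for large $k$,*

$$
v(\epsilon_k)\le w_{k,d+1}(\epsilon_k)\le v^*+\epsilon_k,\qquad\epsilon_k:=\omega(C\ln k/k).
$$

*Hence $w_{k,d+1}(\epsilon_k)\to v^*$. For Lipschitz data, $\epsilon_k=O(\ln k/k)$.*

*(ii) For every $d$ there is a feasible problem with affine $G,H$ for which no $d$ continuous rules are $\tau$-feasible with $\tau<1/4$.*

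*(iii) For every $K$ there is $c>0$ with the following property. For each large $k$, some feasible problem with $Y=[0,1]$ and a 1-Lipschitz residual has $w_{k,K}(c\ln k/k)=\infty$.*

The shifted grids used below are a classical device of dimension theory [16]. The count $d+1$ parallels Schwarz's bound on the number of local sections needed for a fibration [18].

*Proof.* Part (i). Let $x$ be optimal, and put

$$
s=\lceil\ln k\rceil,\qquad a=\lfloor k/(ds)\rfloor,\qquad\delta=e\pi/a,\qquad h=2(d+1)\delta .
$$

In this proof $\pi$ denotes the usual constant. Note that $h=O(\ln k/k)$.

For $i=0,\dots,d$, take the grid whose walls on every axis are $h(\mathbb Z+i/(d+1))$. A real number is at distance less than $\delta$ from the walls of at most one grid. Since $\xi$ has $d$ coordinates, it is at distance at least $\delta$ from all walls of some grid.

For each half-open cell $Q$ of grid $i$ that meets $\Xi$, choose a minimizer $\xi_Q$ of $\varphi_0(x,\cdot)$ on $\overline Q\cap\Xi$. Let $y_Q$ be an optimal equilibrium at $\xi_Q$, and let $g_i=y_Q$ on $Q\cap\Xi$.

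We smooth $g_i$ with the even nonnegative trigonometric polynomial

$$
T(\theta)=\Big(\frac{\sin(a\theta/2)}{a\sin(\theta/2)}\Big)^{2s}.
$$

Its degree is at most $sa\le k/d$, and its maximum is $T(0)=1$. Bernstein's inequality gives $|T'|\le sa$, so $\int_{-\pi}^{\pi}T\ge1/(sa)$. Also $T\le e^{-2s}\le k^{-2}$ for $\delta\le|\theta|\le\pi$. After normalization, its mass on that range is at most $2\pi/k$.

Convolve $g_i(\cos\theta_1,\dots,\cos\theta_d)$ with the normalized kernel in each variable. The result has the form $p_i(\cos\theta_1,\dots,\cos\theta_d)$ with $p_i\in\mathcal P_k$. If $\xi\in Q$ is at distance at least $\delta$ from the walls of grid $i$, then

$$
\|p_i(\xi)-y_Q\|\le2\pi d\operatorname{Diam}(Y)/k,\qquad|\xi-\xi_Q|\le h .
$$

Thus $r_{p_i}(\xi)\le\epsilon_k$ and $f_{p_i}(\xi)\le\varphi_0(x,\xi_Q)+\epsilon_k\le\varphi_0(x,\xi)+\epsilon_k$. Integration gives the upper bound. The lower bound follows from the definition of $v$.

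Part (ii). Take $Y=[0,1]^d$ and the constraints

$$
0\le y_i\perp1-y_i\ge0,\qquad\xi_i\le y_i\le1+\xi_i,\qquad i=1,\dots,d .
$$

They are solved by $y_i=1$ for $\xi_i\ge0$ and $y_i=0$ otherwise. Given $d$ continuous rules and $\tau<1/4$, let $E_i$ be the set where the $i$th rule has residual at most $\tau$. Let $g_i$ be the $i$th component of that rule.

On $E_i$ we have $g_i\ne1/2$, with $g_i>3/4$ if $\xi_i=1$ and $g_i<1/4$ if $\xi_i=-1$. So the sets

$$
A_i^\pm:=\{\xi\in E_i:\pm(g_i(\xi)-1/2)>0\}\cup\{\xi\in\Xi:\xi_i=\pm1\}
$$

are closed and disjoint. The function $\operatorname{dist}(\cdot,A_i^-)-\operatorname{dist}(\cdot,A_i^+)$ is positive on the face $\xi_i=1$ and negative on the face $\xi_i=-1$. By the Poincaré–Miranda theorem, these $d$ functions have a common zero. That zero lies in no $A_i^\pm$, and hence in no $E_i$.

Part (iii). Let $\tau=c\ln k/k$. Consider the step function on $[-1,1]$ that equals $a/K$ on $[4a\tau,4(a+1)\tau)$ for $a=0,\dots,K$, and equals zero elsewhere. Let $G$ be the maximum-norm distance from $(\xi_1,y)$ to the closure of its graph, and let $H=1$. The problem is feasible, and $r=G$. On $J_a:=((4a+1)\tau,(4a+3)\tau)$, the inequality $r\le\tau$ forces $|y-a/K|\le\tau$.

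Suppose that $K$ rules are $\tau$-feasible, and restrict them to the first coordinate axis. For each $a$, some rule is within $\tau$ of $a/K$ on a subset of $J_a$ of measure at least $2\tau/K$. By the pigeonhole principle, one rule $p$ does this for two indices $a\ne a'$.

Put $A=8eK(K+1)$, $s=\lfloor\ln k/(2\ln A)\rfloor$ and $\ell=4(K+1)\tau$. The subset of $J_a$ contains $s$ points with mutual distances at least $\Delta=\tau/(Ks)$. On $[0,\ell]$, the absolute values of their Lagrange basis polynomials sum to at most

$$
\sum_{i=1}^s\frac{(\ell/\Delta)^{s-1}}{(i-1)!\,(s-i)!}=\frac{(2\ell/\Delta)^{s-1}}{(s-1)!}\le A^s\le\sqrt k .
$$

Since $|p|\le1$ on $[-1,1]$, Bernstein's growth estimate gives $|p(\cos\theta)|\le e^{k|\operatorname{Im}\theta|}$ for complex $\theta$. Hence $|p(z)|\le e^{2k|\operatorname{Im}z|}$ for complex $|z|\le1/2$. For large $k$, Cauchy's estimate on circles of radius $s/k$ yields $|p^{(s)}|/s!\le(e^2k/s)^s$ on $[0,\ell]$. The interpolation formula with remainder now gives

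$$
\max_{[0,\ell]}|p-a/K|\le\tau\sqrt k+(e^2k\ell/s)^s .
$$

If $c$ is small enough in terms of $K$, then $e^2k\ell/s\le1/2$ for large $k$, and the right side tends to zero. This contradicts the fact that $p$ comes within $\tau$ of $a'/K$ on $[0,\ell]$. ∎

## 6. Examples

In both examples $P$ is uniform and there is no first stage decision.

**Example 6.1.** *Let $d=1$, $Y=[0,1]$ and $f=\xi y$, with the constraint $0\le y\perp1-y\ge0$.*

Here $r=y(1-y)$ and $v^*=-1/4$. The optimal policy jumps from 1 to 0 at the origin. Bridging it linearly gives $R_0=0$ and $R_1=1/4$. If $\tau+\lambda<1/4$, a feasible bridged policy cannot take the value $1/2$, so it stays on one branch. Hence

$$
V(0+,\lambda)=0\quad(\lambda<1/4),\qquad V(0+,\lambda)=-1/4\quad(\lambda\ge1/4).
$$

Even for this scalar problem, a schedule satisfying (a) and (b) is consistent only if $k\ge e^{(1/4-o(1))\gamma_k}$.

**Example 6.2.** *Let $1\le j\le d$, let $Y$ be the unit ball of $\mathbb R^j$, and let $f=0$. With $\zeta=(\xi_1,\dots,\xi_j)$, impose $0\le1-\|y\|^2\perp1$ and $\langle y,\zeta\rangle\ge\|\zeta\|$.*

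The residual is $r=\max\{1-\|y\|^2,\ \|\zeta\|-\langle y,\zeta\rangle\}$. The equilibrium $\zeta/\|\zeta\|$ has a singularity of codimension $j$.

Take $D=2$ and a small $\epsilon>0$. Put $w_i(s)=\pi(s_i)+\epsilon(s_i-3/2)$ for $i\le j$, and $u=w/\max(\|w\|,\epsilon/2)$. If $\nu(s)<j$, then $\|w\|\ge\epsilon/2$. Hence $R_{j-1}=O(\epsilon)$ and $R_d\le1$.

Conversely, suppose that a bridged policy has $R_j<1$. Restrict it to the face $s_{j+1}=\dots=s_d=0$, on which $\nu\le j$. On the boundary of this face $\|\zeta(\pi(s))\|\ge1$, so $\langle u(s),\zeta(\pi(s))\rangle>0$. Thus $u$ has the same Brouwer degree there as $\zeta\circ\pi$, namely one. It therefore vanishes somewhere, and $r\ge1$ at that point, a contradiction.

We conclude that $\tau_{j-1}=0$, $\tau_j=1$ and $\lambda^*=1/j$. By Theorem 3.2, $\beta_k(\tau)$ has exact order $k^{-j}$ for $0<\tau<1$.

The case $j=d$ also shows that the order of the sample size in Theorem 3.1 is sharp. Fix $0<\tau<1$ and let $N_k=o(k^d\ln k)$. For $\|z\|\le\tau/8$, apply (J) to

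$$
\xi\mapsto(\xi-z)/\max(\|\xi-z\|,A/k).
$$

If the constant $A$ is large, the resulting rule has residual at most $\tau$ outside the ball of radius $A/k$ about $z$. There are of order $k^d$ disjoint balls of this kind, each with probability of order $k^{-d}$. By the coupon collector estimate, one of them contains no sample with probability tending to one. So (1.2) with $\gamma_k=\infty$ is feasible with probability tending to one, although $V(\tau+,0)=\infty$.

## References

[1] D. Bampou and D. Kuhn, *Polynomial approximations for continuous linear programs*, SIAM J. Optim., 22 (2012), pp. 628–648.

[2] J. Batson, C. G. Haaf, Y. Kahn and D. A. Roberts, *Topological obstructions to autoencoding*, J. High Energy Phys., 2021.

[3] D. Bertsimas and C. Caramanis, *Finite adaptability in multistage linear optimization*, IEEE Trans. Automat. Control, 55 (2010), pp. 2751–2766.

[4] F. Bethuel, *The approximation problem for Sobolev maps between two manifolds*, Acta Math., 167 (1991), pp. 153–206.

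[5] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[6] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[7] H. Federer and W. H. Fleming, *Normal and integral currents*, Ann. of Math., 72 (1960), pp. 458–520.

[8] P. Franek and M. Krčál, *Robust satisfiability of systems of equations*, J. ACM, 62 (2015); arXiv:1402.0858.

[9] B. Hajek, *Cooling schedules for optimal annealing*, Math. Oper. Res., 13 (1988), pp. 311–329.

[10] G. A. Hanasusanto, D. Kuhn and W. Wiesemann, *K-adaptability in two-stage robust binary programming*, Oper. Res., 63 (2015), pp. 877–891.

[11] F. Hang and F. Lin, *Topology of Sobolev mappings, II*, Acta Math., 191 (2003), pp. 55–107.

[12] S. Kedad-Sidhoum, A. Medvedev and F. Meunier, *Finite adaptability in two-stage robust optimization: asymptotic optimality and tractability*, arXiv:2305.05399.

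[13] J. Kurtz, *Bounding the optimal number of policies for robust K-adaptability*, arXiv:2409.12630.

[14] M. D. Kvalheim and E. D. Sontag, *Why should autoencoders work?*, Trans. Mach. Learn. Res., 2024; arXiv:2310.02250.

[15] Y. Liu and H. Xu, *Entropic approximation for mathematical programs with robust equilibrium constraints*, SIAM J. Optim., 24 (2014), pp. 933–958.

[16] P. A. Ostrand, *Dimension of metric spaces and Hilbert's problem 13*, Bull. Amer. Math. Soc., 71 (1965), pp. 619–622.

[17] J. J. Rotman, *An Introduction to the Theory of Groups*, 4th ed., Springer, 1995.

[18] A. S. Schwarz, *The genus of a fiber space*, Amer. Math. Soc. Transl. Ser. 2, 55 (1966), pp. 49–140.

[19] A. Shapiro and H. Xu, *Stochastic mathematical programs with equilibrium constraints, modelling and sample average approximation*, Optimization, 57 (2008), pp. 395–418.

[20] A. Subramanyam, C. E. Gounaris and W. Wiesemann, *K-adaptability in two-stage mixed-integer robust optimization*, Math. Program. Comput., 12 (2020), pp. 193–224.
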